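# The Kendall bound for Chatterjee's rank correlation with several predictors, and its statistical optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\xi$ be the Azadkia–Chatterjee coefficient of a response on $d$ predictors, and let $\tau_i$ be Kendall's tau between the response and the $i$-th predictor. We prove the sharp bound $\xi\le\tau_1+\dots+\tau_d$ for every copula that is conditionally increasing in sequence. Adding up the sample taus therefore detects dependence of size $\xi$ from $O(d^2/\xi^2)$ observations. Our main result is that, in high dimension, no test does better, up to logarithmic factors. The quadratic growth in $d$ is caused by not knowing the law of the predictors: if that law is known, $O(d/\xi^2)$ observations suffice. In fixed dimension, the smallest detectable value of $\xi$ has the exact order $(\log n)^{d/2}/n$. The transition between the two regimes takes place at $d\asymp\log n$.

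## 1 Introduction

Chatterjee's rank correlation $\xi$ [12, 13] measures how close a response is to being a function of a predictor. Unlike Kendall's $\tau$ and Spearman's $\rho$, it extends directly to a vector of predictors $X=(X_1,\dots,X_d)$ [7], and it then accounts for interactions of every order.

For a single predictor, the three coefficients are comparable under positive dependence. Every stochastically increasing (SI) bivariate copula satisfies
$$\xi\le\tau\le\rho .\tag{1.1}$$
The second inequality is due to Capéraà and Genest [11]. The first was conjectured by Ansari and Rockel [4], who later showed $\xi\le\rho$ [5], and was proved by Rockel [20].

We ask whether pairwise concordance still controls $\xi$ when there are many predictors, and how much information is lost by looking only at pairs. We work with copulas that are *conditionally increasing in sequence* (CIS), the standard multivariate version of SI, see Section 2. This class contains the laws with a multivariate totally positive density [17, Sec. 3.10] and all monotone regression models with independent predictors. For the copula $C$ of $(X,Y)$, write $\tau_i(C):=\tau(X_i,Y)$.

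**Theorem 1.1** (CIS implies $\xi\le\sum_i\tau_i$). *Every CIS copula $C$ on $[0,1]^{d+1}$ satisfies*
$$\xi(C)\le\tau_1(C)+\dots+\tau_d(C).\tag{1.2}$$
*Every nonnegative vector with sum at most one occurs as $(\tau_1,\dots,\tau_d)$ for a CIS copula attaining equality.*

The proof treats the noise in $Y$ as one more predictor and applies the Poincaré inequality on the discrete cube. For $d=1$, it derives the first inequality in (1.1) from the second.

To make the question about lost information precise, fix $\alpha\in(0,1/2)$. We observe $n$ independent copies of $(X,Y)$, with unknown continuous marginals and an unknown CIS copula $C$. The *detection boundary* $r_{n,d}$ is the infimum of all $r\in[0,1]$ for which some possibly randomized test rejects with probability at most $\alpha$ whenever $\xi(C)=0$, and with probability at least $1-\alpha$ whenever $\xi(C)>r$. Throughout, $L:=\log n$, and $c,K$ are positive constants that depend only on $\alpha$ and may change from line to line.

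**Theorem 1.2** (The Kendall bound is nearly minimax in high dimension). *The test based on the sum of the $d$ sample taus gives $r_{n,d}\le Kd/\sqrt n$. Conversely, for all large $n$ and all $d\ge L^5$,*
$$r_{n,d}\ \ge\ c\,\min\Big\{1,\ \frac{d}{\sqrt n\,L^2}\Big\}.\tag{1.3}$$
*Whenever $n\to\infty$ and $d/L\to\infty$, one has $r_{n,d}=n^{o(1)}\min\{1,d/\sqrt n\}$.*

In the worst case, then, examining interactions gains at most logarithmic factors over adding up pairwise taus. A fixed amount of dependence remains detectable up to $d\approx\sqrt n$, and no further. If the law of $X$ is known, separation $K\sqrt{d/n}$ suffices (Proposition 3.5). Ignorance of that law thus costs a factor of about $d$ in sample size.

With few predictors, one can do much better than (1.2) suggests.

**Theorem 1.3** (The boundary in low dimension). *For all large $n$ and $1\le d\le L$,*
$$\frac1n\Big(\frac{cL}{d}\Big)^{d/2}\le r_{n,d}\le\frac1n\Big(\frac{KL}{d}\Big)^{d/2},$$
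*and the upper bound is attained by a rank test. In particular, $r_{n,d}\asymp(\log n)^{d/2}/n$ for fixed $d$, and $r_{n,d}=n^{-1+o(1)}$ for $d=o(\log n)$.*

No smoothness is assumed in these theorems. We do not close the logarithmic gap in Theorem 1.2, and we do not determine the exponent of $n$ when $d\asymp\log n$.

For $d=1$ and under regularity conditions, Chatterjee's own test has the threshold $\xi\asymp n^{-1/2}$ [6]. Modifications with better power against Gaussian alternatives are studied in [8, 16]. Some restriction on the alternatives is natural, since $\xi$ is not weakly continuous [10].

The closest results under monotonicity concern a known reference law. Uniformity of a monotone distribution on a $d$-dimensional cube can be tested with a sample size essentially linear in $d$ [2, 21]. A factor $\sqrt{\log n}$ appears in one-dimensional monotone testing [1, 23]. The use of random monotone functions to hide information goes back to [9, 21], see also [22]. Our addition is a cascade of such functions inside the law of the predictors, which also hides the linear trend that monotonicity forces.

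Section 2 fixes notation. Section 3 proves Theorem 1.1 and the upper bound in Theorem 1.2. Section 4 proves the lower bounds in Theorem 1.2, and Section 5 proves Theorem 1.3.

## 2 Preliminaries

Vectors are ordered coordinatewise, and monotonicity is meant in the weak sense. Let $(U,V)=(U_1,\dots,U_d,V)$ have distribution function $C$. Put
$$h_v(u):=\mathbb P(V\le v\mid U=u),\qquad g_v:=h_v-v,\qquad\sigma^2(v):=\mathbb E\,g_v(U)^2 .$$
The coefficient of [7] is
$$\xi(C)=6\int_0^1\sigma^2(v)\,dv=6\int_0^1\mathbb E\,h_v(U)^2\,dv-2 .\tag{2.1}$$
It vanishes exactly when $U$ and $V$ are independent. For uniform variables $Z,V$ and an independent copy $(Z',V')$,
$$\tau(Z,V)=\mathbb E\big[\operatorname{sgn}(Z-Z')\operatorname{sgn}(V-V')\big],\qquad\rho(Z,V)=12\,\mathbb E[ZV]-3 .$$

The copula $C$ is *CIS* if, for each coordinate, its conditional distribution function given the preceding coordinates has a version that is decreasing in those coordinates. We fix such versions. The corresponding conditional quantile functions $Q_i$ are increasing in all arguments. We may therefore write
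$$U_i=Q_i(U_1,\dots,U_{i-1},Z_i),\qquad V=Q_{d+1}(U,W),\tag{2.2}$$
with independent uniform *innovations* $Z_1,\dots,Z_d,W$. Then $U$ is an increasing function of $Z$, $V$ is an increasing function of $(Z,W)$, and $\{V\le v\}=\{W\le h_v(U)\}$.

We use three classical facts.

- Increasing functions of independent random variables are nonnegatively correlated (Harris' inequality [14]).
- Kendall's tau is increasing in the pointwise order of bivariate copulas [18, Thm. 5.1.9].
- If $V$ is stochastically increasing in $W$, then $\tau(W,V)\le\rho(W,V)$ ([11], [18, Thm. 5.2.8]).

The lower bounds use responses with two levels. Let $B$ be a bit with $\mathbb P(B=1\mid X)=\pi(X)$ and mean $\bar\pi\in(0,1)$, and let $Y$ be $B$ plus an independent uniform variable on $(0,1)$. Then $h_v=(1-\pi)v/(1-\bar\pi)$ for $v\le1-\bar\pi$, and $1-h_v=\pi(1-v)/\bar\pi$ otherwise. Hence
$$\xi=2\operatorname{Var}\pi(X).\tag{2.3}$$
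Binary predictors are made continuous in the same way. This changes neither $\xi$ nor total variation distances. The resulting copula is CIS if the conditional success probability of every bit is increasing in the preceding variables.

Finally, let $\kappa:=1-2\alpha$. Consider one prior on CIS laws with $\xi=0$, and a second prior on CIS laws under which $\xi\le r$ has probability less than $\kappa/2$. If the two mixtures of $n$-sample laws are within total variation distance $\kappa/2$, then $r_{n,d}\ge r$. We call this the *two-prior bound*. Appending independent predictors also shows that $r_{n,d}$ is increasing in $d$.

## 3 From monotone functions to the Kendall bound

We begin with noiseless functions of independent variables.

**Lemma 3.1.** *Let $\zeta_1,\dots,\zeta_p$ be independent and uniform, and let $f$ be increasing, with $f(\zeta)$ continuously distributed. Then $\sum_i\tau(\zeta_i,f(\zeta))\ge1$.*

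*Proof.* Take an independent copy $\zeta'$ and condition on the unordered pairs $\{\zeta_i,\zeta_i'\}$. The signs $\epsilon_i:=\operatorname{sgn}(\zeta_i-\zeta_i')$ are then independent and fair. Almost surely,
$$s(\epsilon):=\operatorname{sgn}\big(f(\zeta)-f(\zeta')\big)$$
is an odd increasing function from $\{-1,1\}^p$ to $\{-1,1\}$. Being odd, it has variance one. Being increasing, it changes under a flip of $\epsilon_i$ with probability $\mathbb E[\epsilon_is(\epsilon)]$. By the Poincaré inequality on the cube [19, Sec. 2.3], the variance is at most the sum of these probabilities. Averaging over the pairs gives the claim. ∎

The next lemma passes from the innovations to the predictors.

**Lemma 3.2.** *In the representation (2.2), $\tau(Z_i,V)\le\tau(U_i,V)$ for every $i$.*

*Proof.* Fix $t,y\in(0,1)$ and write $U_{<i}=(U_1,\dots,U_{i-1})$. By (2.2), there is an increasing function $\psi$ with
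$$\mathbb P(V>y\mid Z_1,\dots,Z_i)=\psi(U_{<i},U_i).$$
Put $D:=\mathbf 1\{U_i>t\}-\mathbf 1\{Z_i>t\}$. Both $D$ and $\psi(U_{<i},U_i)-\psi(U_{<i},t)$ are nonnegative on $\{U_i>t\}$ and nonpositive elsewhere. Therefore
$$\mathbb E\big[D\,\mathbf 1\{V>y\}\big]\ge\mathbb E\big[D\,\psi(U_{<i},t)\big]=\operatorname{Cov}\big(\mathbb P(U_i>t\mid U_{<i}),\,\psi(U_{<i},t)\big)\ge0,$$
by Harris' inequality. Thus the copula of $(U_i,V)$ dominates that of $(Z_i,V)$ pointwise. ∎

**Proposition 3.3** (Equality cases). *Let $t_i\ge0$ and $t:=\sum_it_i\in(0,1]$. Put $a_i:=t_i/t$ and $\theta:=\sqrt{1-t}$. For independent uniform $U_1,\dots,U_d,W$, define*
$$M:=\max_{i:\,a_i>0}U_i^{1/a_i},\qquad V:=M\,\mathbf 1\{M>\theta\}+\theta W\,\mathbf 1\{M\le\theta\}.$$
*Then $(U,V)$ has a CIS copula with $\tau_i=t_i$ and $\xi=t$.*

*Proof.* Both $M$ and $V$ are uniform, and $V$ is increasing in $(U,W)$. So the copula is CIS. By (2.1),
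$$1-\xi=6\,\mathbb E\int_0^1h_v(1-h_v)\,dv=6\cdot\theta\cdot\frac\theta6=1-t .$$

Condition on the unordered pairs as in Lemma 3.1, and consider the largest of the numbers $U_i^{1/a_i}$ and $(U_i')^{1/a_i}$. If it exceeds $\theta$ and belongs to coordinate $i$, then $\operatorname{sgn}(V-V')=\epsilon_i$. If it does not exceed $\theta$, then $\operatorname{sgn}(V-V')=\operatorname{sgn}(W-W')$. Hence
$$\tau_i=\int_\theta^12a_ix^{2a_i-1}x^{2(1-a_i)}\,dx=a_i(1-\theta^2)=t_i .\qquad∎$$

*Proof of Theorem 1.1.* Since $\{V\le v\}=\{W\le h_v(U)\}$, we have $\mathbb E\,h_v(U)^2=\mathbb E[2W\mathbf 1\{V\le v\}]$. Integration over $v$ in (2.1) gives
$$\xi(C)=12\,\mathbb E[W(1-V)]-2=1-\rho(W,V).\tag{3.1}$$
For $d=1$, the law of $(V,W)$ is the upper product transform studied by Ansari [3], and (3.1) is the quadratic counterpart of his Remark 1.5(a).

The variable $V$ is stochastically increasing in $W$. We apply, in turn, the Capéraà–Genest inequality, Lemma 3.1 with $\zeta=(Z,W)$, and Lemma 3.2:
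$$\xi(C)\le1-\tau(W,V)\le\sum_{i=1}^d\tau(Z_i,V)\le\sum_{i=1}^d\tau_i(C).\tag{3.2}$$
Proposition 3.3 and the independence copula give the equality statement. ∎

**Example 3.4** (Monotonicity of the response is not enough). Let $U_2=1-U_1$ and $V=2\max\{U_1,U_2\}-1$. Then $V$ is an increasing function of $U$ and $\xi=1$, while $\tau_1=\tau_2=0$ by symmetry. So the assumption on the dependence among the predictors cannot be dropped.

**Proposition 3.5.** *For $n\ge2$, we have $r_{n,d}\le d\sqrt{8/(\alpha n)}$. If the law of $X$ is known, separation $\sqrt{8d/(\alpha n)}$ suffices.*

*Proof.* The sum of the sample taus is a U-statistic of order two. Its variance is at most $2/n$ times the second moment of its kernel [15], hence at most $2d^2/n$. Its mean is zero under independence, and at least $\xi(C)$ in general. Reject when it exceeds $d\sqrt{2/(\alpha n)}$ and apply Chebyshev's inequality.

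If the law of $X$ is known, draw $Z$ from its conditional law given $U$. This reproduces the law of $(Z,V)$, because $Z$ and $V$ are conditionally independent given $U$. Now use the sample versions of $\tau(Z_i,V)$ and the middle bound in (3.2). Since the $Z_i$ are independent, the kernel has second moment $d$. ∎

## 4 Optimality of the Kendall bound in high dimension

By Theorem 1.1, the response must be correlated with the sum of the predictors' ranks. To hide this, we add a large common fluctuation to the predictors. The fluctuation must not reach the response, so we let it act only on coordinates that are currently switched off. The switches must themselves be monotone functions of earlier predictors, which then become correlated with the response. That correlation is weaker, and we hide it in the same way. About $\log\log d$ layers suffice.

We need three lemmas. The first provides increasing functions that cannot be learned from $n$ observations. For $x\in\{0,1\}^m$, let $\bar x$ be the mean of its entries and $O(x)$ the set of its zero coordinates. Call $x^1,\dots,x^n$ *separated* if $|O(x^k)\setminus O(x^l)|\ge m/8$ for all $k\ne l$.

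**Lemma 4.1.** *For $\beta>0$ there is a random increasing function $G:\{0,1\}^m\to(0,\infty)$ with the following property. For separated $x^1,\dots,x^n$, the vector $(G(x^k))_k$ is within total variation distance $2n^2e^{-\beta/8}$ of independent exponential variables with rates $e^{\beta(1/2-\bar x^k)}$.*

*Proof.* For $A\subseteq\{1,\dots,m\}$, let $E_A$ be independent and exponential with rate $e^{-\beta/2}(e^{\beta/m}-1)^{|A|}$. Put
$$G(x):=\min_{A\subseteq O(x)}E_A .$$
This function is increasing, and $G(x)$ has the stated rate by the binomial theorem. The minimum defining $G(x^k)$ is attained at a subset of $O(x^l)$ with probability
$$e^{-\beta|O(x^k)\setminus O(x^l)|/m}\le e^{-\beta/8}.$$

For each $k$ separately, recompute $G(x^k)$ using fresh copies of all $E_A$ with $A\subseteq O(x^l)$ for some $l\ne k$. The new values are independent and have the same marginal laws. The $k$-th value changes only if the old or the new minimum is attained at such a set. This has probability at most $2ne^{-\beta/8}$. ∎

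Write $\mathrm H(q,q'):=\|\sqrt q-\sqrt{q'}\|_2$ for the Hellinger distance between probability mass functions. Its square is at most the $\chi^2$-divergence and is subadditive over products.

**Lemma 4.2.** *Let $P$ have a continuously differentiable density $w$ on $[0,1]$, positive on $(0,1)$, with $w(0)=w(1)=0$ and $\int(w')^2/w\le\Gamma^2$. For integers $t\le a$, let $q_{t,a}$ be the law of $t+\operatorname{Bin}(a-t,P)$. Then*
$$\mathrm H(q_{t,a},q_{t',a'})\le(1+\Gamma)\,\frac{|t-t'|+|a-a'|}{1+\min\{a-t,\,a'-t'\}} .$$

*Proof.* Put $o:=a-t$ and $b_{o,x}(p):=\binom oxp^x(1-p)^{o-x}$. Then
$$b_{o+1,x}-b_{o,x}=p\,(b_{o,x-1}-b_{o,x})=\frac{p}{o+1}\,b_{o+1,x}' .$$
Integration by parts gives
$$q_{t,a+1}(t+x)-q_{t,a}(t+x)=-\frac1{o+1}\int_0^1(pw)'\,b_{o+1,x}\,dp .$$
By the Cauchy–Schwarz inequality,
$$\chi^2(q_{t,a}\,\|\,q_{t,a+1})\le\frac1{(o+1)^2}\int_0^1\frac{((pw)')^2}{w}\,dp\le\Big(\frac{1+\Gamma}{o+1}\Big)^2 .$$
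Replacing $P$ by $1-P$ gives the same bound for the step from $(t,a)$ to $(t-1,a)$. Now enlarge both $[t,a]$ and $[t',a']$, one step at a time, to the smallest interval containing them, and use the triangle inequality. ∎

**Lemma 4.3.** *Let $N$ have the conditional mass function $q_\Theta$ given $\Theta$, and let $\Delta=\Delta(\Theta)$ be bounded and centered. If $\Theta'$ is an independent copy of $\Theta$, then*
$$\mathbb E\big[\mathbb E[\Delta\mid N]^2\big]\le4\,\mathbb E\big[\Delta^2\,\mathrm H^2(q_\Theta,q_{\Theta'})\big].$$

*Proof.* With $\bar q:=\mathbb E\,q_\Theta$, we have $\bar q(x)\,\mathbb E[\Delta\mid N=x]=\mathbb E[\Delta\,(q_\Theta(x)-q_{\Theta'}(x))]$. Factor the difference as a difference of squares. By the Cauchy–Schwarz inequality, the square of the right-hand side is at most
$$4\bar q(x)\;\mathbb E\Big[\Delta^2\big(\sqrt{q_\Theta(x)}-\sqrt{q_{\Theta'}(x)}\big)^2\Big].$$
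Divide by $\bar q(x)$ and sum over $x$. ∎

*Proof of Theorem 1.2.* The upper bound is Proposition 3.5. For (1.3), monotonicity in $d$ lets us assume $L^5\le d\le n$. Put $\beta:=48L$ and $J:=\lceil\log_2\log_2d\rceil$, and choose a multiple $m$ of $2^J$ in $[d/4,d/3]$. For a small constant $\varepsilon>0$, define
$$m_j:=2^{-j}m,\qquad\eta_j:=\tfrac14\,2^{-2^j},\qquad\delta_j:=\frac{\eta_j}{3\beta},\qquad\lambda:=\varepsilon\min\Big\{1,\frac d{\sqrt n\,\beta^2}\Big\}.$$
Then $m_j\ge cL^4$ for $0\le j\le J$, and
$$\prod_{i<j}\eta_i=8\cdot4^{-j}\eta_j .\tag{4.1}$$
The constants $K$ in this proof do not depend on $\varepsilon$.

*Step 1: a prior on CIS laws.* The predictors are bits, in the following order: a block $X^*$ of $m$ independent fair bits, and then layers $j=J,J-1,\dots,0$, where layer $j$ has $m_j$ bits $X_{ji}$. These are at most $d$ predictors, which suffices by monotonicity in $d$.

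Draw independent functions from Lemma 4.1:

- $G_{ji}$ on $\{0,1\}^{m_{j+1}}$, for $j<J$ and $i\le m_j$;
- $G_j^*$ on $\{0,1\}^m$, for $j<J$;
- $G$ on $\{0,1\}^{m_0}$.

There are at most $n$ of them. They are drawn once and determine the law of an observation, as follows.

Let $A_{ji}$ be fair bits and $M_{ji}$ uniform variables, all independent of each other and of $X^*$. Put $X_{Ji}:=\tilde X_{Ji}:=A_{Ji}$. For $j<J$, put
$$I_{ji}:=\mathbf 1\{G_{ji}(\tilde X_{j+1})>\delta_j\},\qquad P_j:=\frac{G_j^*(X^*)^{1/3}}{1+G_j^*(X^*)^{1/3}},$$
$$X_{ji}:=A_{ji}\max\big\{I_{ji},\,\mathbf 1\{M_{ji}\le P_j\}\big\},\qquad\tilde X_{ji}:=X_{ji}I_{ji}=A_{ji}I_{ji}.$$
Finally, let $S:=\mathbf 1\{G(\tilde X_0)>\lambda\}$, and let the response bit $B$ be $S$ times an independent fair bit. Only $X$ and $B$ are observed.

By induction, $I_{ji}$ is an increasing function of the earlier layers, and $\tilde X_j$ is an increasing function of the layers up to and including $j$. Given the preceding predictors, $X_{ji}$ has success probability $\frac12\max\{I_{ji},P_j\}$, and $B$ has success probability $S/2$. Both are increasing, so every law in the prior is CIS. By (2.3),
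$$\xi=\tfrac12\,\omega(1-\omega),\qquad\text{where }\omega:=\mathbb P(S=0\mid\text{the functions}).\tag{4.2}$$

*Step 2: a reference law.* Let $\varrho(s)$ be $e^{\beta(1/2-s)}$ truncated to $[e^{-1},e]$. This function is $e\beta$-Lipschitz. Define the *reference law* by the recipe of Step 1, with one change: in each observation, every evaluation of a random function at a point $x$ is replaced by a fresh exponential variable with rate $\varrho(\bar x)$.

Write $T_j$, $A_j$ and $N_j$ for the sums over $i$ of $\tilde X_{ji}$, $A_{ji}$ and $X_{ji}$, and put $\bar T_j:=T_j/m_j$. Under the reference law, for $j<J$ and given the earlier layers, the bits $\tilde X_{ji}$ are independent with success probability $p_j(\bar T_{j+1})$, where
$$p_j(s):=\tfrac12e^{-\delta_j\varrho(s)}\in\Big[\frac12-\frac1{2\beta},\,\frac12\Big].$$
The function $p_j$ is $\eta_j$-Lipschitz.

Take $n$ independent observations from the reference law. Since $m_j/\beta^2\ge cL^2$, Hoeffding's inequality and a union bound show that the following holds with probability $1-O(n^{-3})$. For $X^*$ and for each $\tilde X_j$, the $n$ vectors are separated and have means within $1/\beta$ of $1/2$. On this event the truncation in $\varrho$ is inactive.

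Now generate this sample together with a sample from the prior mixture, using the same auxiliary bits and uniforms and treating one function at a time. Each function is independent of its inputs. So, as long as the two samples agree and the inputs have the properties just stated, Lemma 4.1 couples the next outputs with failure probability at most $2n^{-4}$. Hence
$$\text{the two samples, including the values of }S,\text{ agree with probability }1-O(n^{-3}).\tag{4.3}$$

*Step 3: the reference law is nearly a product.* We show that, under the reference law,
$$\big\|\mathbb E[S\mid X]-\mathbb ES\big\|_2\le K\lambda\beta^2/d .\tag{4.4}$$

The law of $(X,S)$ is invariant under permutations within each layer. Hence $\mathbb E[S\mid X]$ depends only on $\mathcal N:=(X^*,N_J,\dots,N_0)$. The pairs $(T_J,A_J),\dots,(T_0,A_0)$, followed by $S$, form a Markov chain that is independent of $X^*$. Given this chain and $X^*$, the counts $N_j$ with $j<J$ are independent, and $N_j$ has the law $q_{T_j,A_j}$ of Lemma 4.2 with
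$$w(p)=\frac{3\varrho\,p^2}{(1-p)^4}\exp\Big(-\frac{\varrho\,p^3}{(1-p)^3}\Big),\qquad\varrho=\varrho(\bar X^*)\in[e^{-1},e].$$
These densities satisfy the assumptions of that lemma with an absolute constant $\Gamma$.

The binomial moment bound and the Lipschitz property of $p_j$ give
$$\|\bar T_j-\mathbb E\bar T_j\|_8\le Km_j^{-1/2}+2\eta_j\,\|\bar T_{j+1}-\mathbb E\bar T_{j+1}\|_8 .$$
As $\eta_j\le1/8$ and $m_{j+1}=m_j/2$, downward induction yields
$$\|T_j-\mathbb ET_j\|_8+\|A_j-\mathbb EA_j\|_8\le K\sqrt{m_j}.\tag{4.5}$$
For $j<J$, the count $A_j-T_j$ is conditionally binomial with $m_j$ trials and success probability at least $c\delta_j$. A variable $R\sim\operatorname{Bin}(m,p)$ satisfies $\mathbb E\prod_{s=1}^8(R+s)^{-1}\le(mp)^{-8}$. Hence
$$\big\|(1+A_j-T_j)^{-1}\big\|_8\le K/(\delta_jm_j).\tag{4.6}$$

Let $\mu_j(\bar T_j):=\mathbb E[S\mid T_j]$. The function $\mu_0=e^{-\lambda\varrho}$ is $e\lambda\beta$-Lipschitz. Coupling two binomial variables monotonically shows that the Lipschitz constant of $\mu_{j+1}$ is at most $\eta_j$ times that of $\mu_j$. By (4.1), $\mu_j$ therefore has Lipschitz constant at most
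$$\Lambda_j:=8e\,\lambda\beta\,4^{-j}\eta_j .$$
Put $\Delta_j:=\mu_j(\bar T_j)-\mu_{j+1}(\bar T_{j+1})$ for $j<J$, and $\Delta_J:=\mu_J(\bar T_J)-\mathbb ES$. Then, using (4.5),
$$\mathbb E[S\mid X]-\mathbb ES=\sum_{j=0}^J\mathbb E[\Delta_j\mid\mathcal N],\qquad\|\Delta_j\|_4\le\frac{K\Lambda_j}{\sqrt{m_j}} .$$
Since $\eta_J\le1/d$, the term $j=J$ has norm at most $K\lambda\beta/d$.

Fix $j<J$, and condition on $X^*$ and on all $(T_i,A_i,N_i)$ with $i>j$. Then $\Delta_j$ is a centered function of $\Theta:=(T_i,A_i)_{i\le j}$. Apply Lemma 4.3 conditionally, with observation $(N_i)_{i\le j}$ and a conditionally independent copy $\Theta'$. Together with Jensen's inequality and the subadditivity of $\mathrm H^2$, it gives
$$\|\mathbb E[\Delta_j\mid\mathcal N]\|_2\le2\,\|\Delta_j\|_4\sum_{i\le j}\big\|\mathrm H(q_{T_i,A_i},q_{T_i',A_i'})\big\|_4 .$$
By Lemma 4.2, Hölder's inequality, (4.5) and (4.6), the $i$-th summand is at most $K/(\delta_i\sqrt{m_i})$. These bounds grow at least geometrically in $i$. Thus
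$$\|\mathbb E[\Delta_j\mid\mathcal N]\|_2\le\frac{K\Lambda_j}{\delta_jm_j}\le K\,2^{-j}\,\frac{\lambda\beta^2}{d},$$
and summing over $j$ proves (4.4).

*Step 4: conclusion.* Let $\bar\omega$ be the reference probability of $S=0$. For $\varepsilon\le1/12$, we have $\lambda/6\le\bar\omega\le1/4$. Applying (4.3) to one and to two observations gives $\mathbb E(\omega-\bar\omega)^2=O(n^{-3})$. Since $\lambda\ge\varepsilon n^{-1/2}$, (4.2) shows that $\xi\ge\lambda/48$ with prior probability tending to one.

Let $\bar\pi:=(1-\bar\omega)/2$. The $\chi^2$-divergence of the reference law of $(X,B)$ from the product of its two marginals is
$$\frac{\operatorname{Var}\mathbb E[S\mid X]}{4\bar\pi(1-\bar\pi)}\le\frac{K\varepsilon^2}{n},$$
by (4.4). For $n$ observations, it is therefore at most $e^{K\varepsilon^2}-1$.

As the null prior, take the law of $X$ from Step 1 together with an independent response bit of mean $\bar\pi$. These laws are CIS and have $\xi=0$. By (4.3), their mixture is within $O(n^{-3})$ of $n$ independent draws from the product of the reference marginals. For small $\varepsilon$, the two-prior bound now gives (1.3).

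*Step 5: the range $d/L\to\infty$ with $d\le L^5$.* Here no layers are needed. Let $X$ consist of $d$ fair bits, put $S:=\mathbf 1\{G(X)>\lambda\}$ with $\lambda:=\varepsilon n^{-1/2}e^{-\beta^2/(4d)}$, and define $B$ as before. The sample is separated with probability at least $1-n^2e^{-d/32}$. So (4.3) holds for the reference law without truncation.

Under that law, $\mathbb P(S=0\mid X)=1-e^{-\lambda R}$ with $R:=e^{\beta(1/2-\bar X)}$. We have $\mathbb ER^2=\cosh(\beta/d)^d\le e^{\beta^2/(2d)}$ and $\mathbb P(R\ge1)\ge1/2$. Hence
$$\operatorname{Var}\mathbb E[S\mid X]\le\varepsilon^2/n,\qquad\lambda/4\le\bar\omega\le\varepsilon n^{-1/2}.$$
As $\lambda=n^{-1/2-o(1)}$, the argument of Step 4 gives $r_{n,d}\ge c\lambda=n^{-1/2-o(1)}$. Together with (1.3) and Proposition 3.5, this proves the last assertion. ∎

## 5 The detection boundary in low dimension

Chatterjee's statistic compares each response with that of a nearest neighbour. Our test compares it with the responses of all observations lying below it, and of all observations lying above it.

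Let $N:=\lfloor n/3\rfloor$ and split off three subsamples of size $N$. Denote the first two, on the copula scale, by $(U^k,V^k)$ and $(\tilde U^k,\tilde V^k)$. Let $\nu$ be the empirical law of the responses in the third. In the Hilbert space $L^2(\nu)$, define
$$\varphi_k(v):=\mathbf 1\{V^k\le v\}-\mathbf 1\{\tilde V^k\le v\},\qquad\text{so that }\|\varphi_k\|\le1 .$$
Let $n_k:=\#\{l\ne k:U^l\le U^k\}$, and put
$$H_{kl}:=\frac{\mathbf 1\{l\ne k,\ U^l\le U^k\}}{\max\{n_k,1\}},\qquad A:=\frac{H+H^\top}2,\qquad D^2:=\sum_k\frac1{\max\{n_k,1\}} .$$
With $e_k:=\mathbf 1\{U^k\le\tilde U^k\}-\mathbf 1\{U^k\ge\tilde U^k\}$, define
$$T_0:=\frac{\|\sum_ke_k\varphi_k\|}{\sqrt N},\qquad T_1:=\frac{\sum_{k,l}A_{kl}\langle\varphi_k,\varphi_l\rangle+\sum_{k:\,n_k=0}\langle\varphi_k,1\rangle}{D},\qquad T_2:=\frac{\|A\varphi\|}{D},$$
where $\|A\varphi\|^2:=\sum_k\|\sum_lA_{kl}\varphi_l\|^2$. Primed quantities are defined in the same way, with the order reversed and $\varphi_k$ replaced by $-\varphi_k$.

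The test rejects if one of $T_0,T_1,T_2,T_1',T_2'$ exceeds $t:=\sqrt{21/\alpha}$. It depends on the data only through their ranks.

Given $\nu$ and $U^1,\dots,U^N$, the $\varphi_k$ are independent with means $g^k:=(v\mapsto g_v(U^k))$. Let $\mu$ be the conditional mean of $DT_1$, and $\mu'$ that of $D'T_1'$.

**Lemma 5.1.** *If $X$ and $Y$ are independent, the test rejects with probability at most $\alpha$. Conditionally on $\nu$ and $U^1,\dots,U^N$, it rejects with probability at least $1-t^{-2}$ whenever $\mu\ge9t^2D$ or $\mu'\ge9t^2D'$.*

*Proof.* Write $\varphi_k=g^k+\zeta_k$, so that $\mathbb E\|\zeta_k\|^2\le1$. The matrix $A$ has zero diagonal and Frobenius norm at most $D$, and at most $D^2$ indices have $n_k=0$. Now
$$DT_1-\mu=2\sum_k\langle(Ag)_k,\zeta_k\rangle+\sum_{k:\,n_k=0}\langle\zeta_k,1\rangle+\sum_{k,l}A_{kl}\langle\zeta_k,\zeta_l\rangle .$$
The three terms have standard deviations at most $2\|Ag\|$, $D$ and $\sqrt2D$. Also $\mathbb E\|A\zeta\|^2\le D^2$.

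Under independence, $g=0$ and $\mathbb E[e_k\varphi_k]=0$. The second moments of the five statistics then sum to at most $21$, which gives the level.

For the second claim, suppose $\mu\ge9t^2D$. If $\|Ag\|>2tD$, then $T_2>t$ with probability at least $1-t^{-2}$. Otherwise, $T_1$ has mean at least $9t^2$ and standard deviation at most $7t$, and Chebyshev's inequality applies. The primed case is identical. ∎

*Proof of the upper bound in Theorem 1.3.* Let $C$ be CIS with $n\xi>(KL/d)^{d/2}$, where $K$ is large. Put
$$\gamma^2:=\int\sigma^2(v)\,\nu(dv),\qquad\eta^2:=\int\big(\mathbb E|g_v(U)|\big)^2\,\nu(dv).$$
The function $\sigma^2$ is $2$-Lipschitz and vanishes at $0$ and $1$, so $\sup\sigma^2\le\sqrt{\xi/3}$. Thus $\gamma^2$ has mean $\xi/6$ and variance at most $\xi^{3/2}/(6N)$. It follows that $\gamma^2\ge\xi/12$ with probability $1-O(n^{-1/2})$. We condition on such a $\nu$. If $K$ is large enough, then
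$$N\gamma^2\ge\max\big\{64\,t^6\,16^d,\ \ 102\,t^3(eL/d)^{d/2}\big\}.\tag{5.1}$$

We first dispose of the case where $\eta$ is large. Let $Z,\tilde Z$ be the innovations of $U^k,\tilde U^k$, and regard $g_v$ as a decreasing function of the innovations. The event $Z\le\tilde Z$ has probability $2^{-d}$ and implies $U^k\le\tilde U^k$. Given this event, $(Z,\tilde Z)$ has the unconditional law of $(Z\wedge\tilde Z,Z\vee\tilde Z)$. Therefore
$$\begin{aligned}\mathbb E[e_k\varphi_k(v)]&=2\,\mathbb E\big[(g_v(U^k)-g_v(\tilde U^k))\,\mathbf 1\{U^k\le\tilde U^k\}\big]\\&\ge2^{1-d}\,\mathbb E\big[g_v(Z\wedge\tilde Z)-g_v(Z\vee\tilde Z)\big]\\&\ge2^{1-d}\,\mathbb E|g_v(Z)-g_v(\tilde Z)|\ \ge\ 2^{1-d}\,\mathbb E|g_v(U)| .\end{aligned}$$
If $\eta>2^dt/\sqrt N$, then $T_0>t$ with probability at least $1-t^{-2}$. So assume $\eta\le2^dt/\sqrt N$.

Fix $v$ and write $f_k:=g_v(U^k)$. Put $b_k:=(Hf)_k$ if $n_k>0$, and $b_k:=1$ otherwise. Monotonicity gives $b_k\ge f_k$, and hence
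$$(f_k)_+^2\le(f_k)_+b_k\le f_kb_k+(f_k)_-|b_k| .$$
Sum over $k$, integrate against $\nu$, and add the corresponding inequality for the reversed order. This gives
$$\sum_k\|g^k\|^2\le\mu+\mu'+R+R',\qquad R:=\int\sum_k(f_k)_-|b_k|\,d\nu .\tag{5.2}$$

To bound $R$, let $F$ be the distribution function of $U$. By (2.2), $F(U)\ge\prod_iZ_i$. The Cauchy–Schwarz inequality and the bound $(1-F)^{N-1}\le(NF)^{-1/2}$ give
$$\mathbb E\big[|b_k|\bigm|U^k=u\big]\le\frac{\mathbb E[|g_v(U)|\mathbf 1\{U\le u\}]}{F(u)}+(1-F(u))^{N-1}\le\frac{\sigma(v)+N^{-1/2}}{\sqrt{F(u)}} .$$
The variable $(g_v(U))_-$ is increasing in $Z$. The product $\prod_iZ_i^{-1/2}$ is decreasing and has mean $2^d$. By Harris' inequality,
$$\mathbb E\big[(g_v(U))_-\,F(U)^{-1/2}\big]\le2^d\,\mathbb E(g_v(U))_-=2^{d-1}\,\mathbb E|g_v(U)| .$$
The same estimates hold for $R'$. Using $N\gamma^2\ge1$ and the bound on $\eta$, we obtain
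$$\mathbb E[R+R']\le2^dN\eta\,(\gamma+N^{-1/2})\le2\cdot4^d\,t\sqrt N\gamma .$$
By (5.1) and Markov's inequality, $R+R'\le N\gamma^2/4$ with probability at least $1-t^{-2}$. The left-hand side of (5.2) has mean $N\gamma^2$ and variance at most $N\gamma^2$, so it is at least $N\gamma^2/2$ with probability at least $1-t^{-2}$. On both events,
$$\max\{\mu,\mu'\}\ge N\gamma^2/8 .\tag{5.3}$$

It remains to bound $D$. Given $U^k$, the count $n_k$ is binomial, and $(n_k+1)^{-1}$ has mean at most $\min\{1,(NF(U^k))^{-1}\}$. With $s:=d/L\le1$, we get
$$\mathbb ED^2\le2\,\mathbb E\min\Big\{N,\prod_iZ_i^{-1}\Big\}\le2N^s\,\mathbb E\prod_iZ_i^{s-1}\le2\,(eL/d)^d .$$
So $D,D'\le\sqrt2\,t\,(eL/d)^{d/2}$ with probability at least $1-2t^{-2}$. By (5.1) and (5.3), Lemma 5.1 then applies. The test accepts with probability at most $5t^{-2}+O(n^{-1/2})\le\alpha$. ∎

*Proof of the lower bound in Theorem 1.3.* First let $d\le L/8$, and put $m:=\lfloor L/(8d)\rfloor$ and $M:=\lfloor m^{d/2}\rfloor$. For $j\in\{1,\dots,m\}^d$, let $b_j$ be the indicator of $\prod_i[0,4^{-j_i}]$, normalized in $L^2([0,1]^d)$. Then
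$$\langle b_j,b_{j'}\rangle=\prod_i2^{-|j_i-j_i'|},\qquad\sum_{j'}\langle b_j,b_{j'}\rangle\le3^d .$$
Fix $M$ disjoint groups of $M$ indices each. Let $\mathcal S$ contain one uniformly chosen index from each group, chosen independently, and put
$$f_{\mathcal S}:=\sqrt{\frac{\varepsilon}{3^dn}}\ \sum_{j\in\mathcal S}\Big(b_j-\int b_j\Big),\qquad0<\varepsilon\le1 .$$
Both $M$ and $\sup b_j$ are at most $2^{md}\le n^{1/8}$, so $|f_{\mathcal S}|\le1$.

Let $X$ be uniform on $[0,1]^d$, and let the response bit have success probability $(1-f_{\mathcal S}(X))/2$. This law is CIS. The $b_j$ are nonnegatively correlated and have variance at least $3/4$. Hence (2.3) gives
$$\xi\ge\frac{3\varepsilon M}{8\cdot3^d\,n}\ge\frac{3\varepsilon}{16\,n}\Big(\frac L{144\,d}\Big)^{d/2}.$$

We compare the mixture over $\mathcal S$ with the null law $f=0$. Let $\mathcal S'$ be an independent copy of $\mathcal S$, and put $y_{j'}:=\varepsilon3^{-d}\sum_{j\in\mathcal S}\langle b_j,b_{j'}\rangle$. Then $0\le y_{j'}\le1$ and $\sum_{j'}y_{j'}\le\varepsilon M$. Average over $\mathcal S'$ group by group, using $e^y\le1+2y$ on $[0,1]$. The $\chi^2$-divergence for $n$ observations then satisfies
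$$1+\chi^2=\mathbb E\big(1+\langle f_{\mathcal S},f_{\mathcal S'}\rangle\big)^n\le\mathbb E\exp\Big(\sum_{j'\in\mathcal S'}y_{j'}\Big)\le e^{2\varepsilon}.$$
For small $\varepsilon$, the two-prior bound gives the claim.

If $L/8<d\le L$ and $c\le1/8$, the asserted bound is at most $1/n$. For large $n$, it follows from the case $d=1$ by monotonicity in $d$. ∎

## References

1. J. Acharya, A. Jafarpour, A. Orlitsky, A. T. Suresh. A competitive test for uniformity of monotone distributions. *AISTATS*, 2013.
2. M. Adamaszek, A. Czumaj, C. Sohler. Testing monotone continuous distributions on high-dimensional real cubes. *SODA*, 2010.
3. J. Ansari. On a copula product characterizing independence and perfect functional dependence. arXiv:2604.09950.
4. J. Ansari, M. Rockel. Dependence properties of bivariate copula families. *Depend. Model.* 12, 2024.
5. J. Ansari, M. Rockel. The exact region and an inequality between Chatterjee's and Spearman's rank correlations. arXiv:2506.15897.
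6. A. Auddy, N. Deb, S. Nandy. Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient. arXiv:2104.15140.
7. M. Azadkia, S. Chatterjee. A simple measure of conditional dependence. *Ann. Statist.* 49, 2021.
8. M. Azadkia, H. Dette. Kernel estimation of Chatterjee's dependence coefficient. arXiv:2602.14206.
9. A. Blum, C. Burch, J. Langford. On learning monotone Boolean functions. *FOCS*, 1998.
10. A. Bücher, H. Dette. On the lack of weak continuity of Chatterjee's correlation coefficient. 2025.
11. P. Capéraà, C. Genest. Spearman's ρ is larger than Kendall's τ for positively dependent random variables. *J. Nonparametr. Stat.* 2, 1993.
12. S. Chatterjee. A new coefficient of correlation. *J. Amer. Statist. Assoc.* 116, 2021.
13. H. Dette, K. F. Siburg, P. A. Stoimenov. A copula-based non-parametric measure of regression dependence. *Scand. J. Stat.* 40, 2013.
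14. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.
15. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.
16. Z. Lin, F. Han. On boosting the power of Chatterjee's rank correlation. arXiv:2108.06828.
17. A. Müller, D. Stoyan. *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.
18. R. B. Nelsen. *An Introduction to Copulas*, 2nd ed. Springer, 2006.
19. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
20. M. Rockel. Kendall and Spearman bounds for Chatterjee's rank correlation under positive dependence. arXiv:2606.22074.
21. R. Rubinfeld, R. A. Servedio. Testing monotone high-dimensional distributions. *Random Structures Algorithms* 34, 2009.
22. M. Talagrand. How much are increasing sets positively correlated? *Combinatorica* 16, 1996.
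23. Y. Wei, M. J. Wainwright, A. Guntuboyina. The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Ann. Statist.* 47, 2019.
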